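\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}

\title{Unconditional stability of exactly integrated Galerkin time-stepping:
coercive weights and sharp order barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-step Galerkin methods that are defined on a fixed reference slab,
integrate exactly in time, and use data from every part of the slab. We call
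such a method unconditionally stable if its solutions of $y'=S(t)y$ are bounded
at all times, uniformly in the time step and in the skew-symmetric matrix
$S(t)$. We prove that this holds if and only if the method satisfies an energy
inequality and becomes coercive after weighting in time. Sharp order barriers
for unconditionally stable methods follow. If the trial functions are
continuous inside the slab, the order is at most three, whatever the degree,
the weight, or the test space. With $m\ge2$ continuous pieces, the highest order
of a conservative method is $2m+2$. Without conservation, two pieces allow
arbitrarily high order. We also show that a recently proposed exponentially
weighted discontinuous Galerkin method of degree $k\ge1$ has order exactly $k$
and is not A-stable. A reciprocal linear weight keeps its coercivity and gives
an L-stable method of order $2k$.
\end{abstract}

\section{Introduction}
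\label{s:intro}

We study the stability and the attainable order of Galerkin time-stepping for
incompressible flow. Discretize the Stokes, Oseen, or Navier--Stokes equations
in space with a skew-symmetric convection form. In an orthonormal basis of the
discretely divergence-free velocities they read
\begin{equation}
  \label{eq:ode}
  y'+A(t)y=f\quad\text{on }[0,T],\qquad
  v\cdot A(t)v\ge0\quad\forall v\in\R^d,
\end{equation}
where $A$ may depend on the solution. Every solution satisfies
$|y(t)|\le|y(0)|+\int_0^t|f|$, independently of the mesh, the viscosity, and the
convecting field. We ask which Galerkin methods inherit such a bound, up to a
constant, at all times.

For discontinuous Galerkin (DG) time-stepping of degree $k$, the energy argument
bounds the solution at the two ends of each slab. This suffices only for
$k\le1$. Higher degrees are treated, for example, in \cite{CW,SW}; see
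\cite{Gomez} for a survey. In the presence of convection the known results have
restrictions. The $L^\infty(L^2)$ bound for the three-dimensional Navier--Stokes
equations in \cite[Lemma 2.1]{KCR} requires $k\le1$, and the diffusion-robust
analysis in \cite{WR} requires a time step no larger than the mesh size. In
\cite{AM,BDG} arbitrary degrees are reached by applying Gauss--Radau quadrature
to the convection term.

Another device is to weight the time integrals, as in \cite{French}.
Henr\'iquez, Lee, and Rhebergen \cite{HLR} use the weight
$\exp(-(t-t_n)/\Delta t)$ to make the DG slab problem coercive with a constant
independent of $\Delta t$. Building on \cite{CC,LW,MW}, they obtain
field-of-values (FOV) equivalent preconditioners for the Stokes problem. Their
analysis concerns a single slab. It leaves open whether such coercivity is
compatible with stability over many slabs and with high order.

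We first show that weighted coercivity is necessary for stability. A Galerkin
method is unconditionally stable if and only if it satisfies an energy
inequality and is coercive for a suitable weight (Theorem~\ref{thm:char}). This
is modelled on the theory of algebraic and diagonal stability of Runge--Kutta
(RK) methods \cite{BB,Crouzeix,DV,HW,Kraaijevanger}. The stages of an RK method
with invertible matrix can be weighted independently of each other. Under exact
integration, however, the ratio of the coercive weight to the energy weight must
be constant on every interval on which the trial functions are continuous.

This rigidity leads to barriers in the spirit of Dahlquist \cite{Dahlquist}.
Suppose that the trial functions consist of $m$ continuous pieces on each slab,
and call a method conservative if its step values for $y'=f$ are exact. We prove
that the highest order of an unconditionally stable method is as follows
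(Theorems~\ref{thm:three}, \ref{thm:cons}, and~\ref{thm:two}):
\begin{center}
\begin{tabular}{l|cc}
 & $m=1$ & $m\ge2$\\ \hline
conservative methods & $3$ & $2m+2$\\
all methods & $3$ & no bound
\end{tabular}
\end{center}
The first column covers DG and continuous Petrov--Galerkin methods, their
weighted versions, and trigonometric, exponential, and continuous spline trial
spaces. It is already enforced by the scalar equation $y'=i\omega(t)y$. To our
knowledge these barriers are new.

We then return to the method of \cite{HLR}. We show that it has order $k$,
compared with $2k+1$ for unweighted DG, and that it is not A-stable. Changing
the weight to $(1+(t-t_n)/\Delta t)^{-1}$ gives order $2k$ and L-stability
(Theorem~\ref{thm:weights}), and the preconditioner remains available.

The characterization and the barriers concern methods that have a
finite-dimensional trial space, are independent of $\Delta t$ on the reference
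slab, and use data from every subinterval of the slab. The negative results are
proved for linear problems with prescribed convection. We make no such claim for
the Navier--Stokes nonlinearity itself.

Section~\ref{s:stab} contains the characterization of stability.
Section~\ref{s:barriers} proves the barriers and constructs methods that attain
them. Section~\ref{s:weighted} treats weighted DG time-stepping, and
Section~\ref{s:precon} gives the consequences for preconditioning.

\section{Unconditional stability of Galerkin time-stepping}
\label{s:stab}

Let $\Delta t=T/N$ and $t_n=n\Delta t$, and write $t=t_n+s\Delta t$ with
$s\in[0,1]$. Fix $0=\theta_0<\dots<\theta_m=1$ and call the intervals
$[\theta_{j-1},\theta_j]$ \emph{pieces}. Let $X$ be the space of real continuous
functions on the disjoint union of the pieces, with the maximum norm
$\|\cdot\|_\infty$. Let $\Pol_k\subset X$ be the polynomials of degree at most
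$k$ on $[0,1]$. Linear maps act on vector-valued functions componentwise, and
bilinear forms are summed over the components. We identify $\mathbb{C}$ with
$\R^2$.

A \emph{method with $m$ pieces} is a pair
\begin{equation}
  \label{eq:method}
  \I F=\sum_{i=1}^M\varphi_i\int_0^1\psi_iF\ds,\qquad
  \ell(F)=\int_0^1bF\ds,
\end{equation}
with $\varphi_i\in X$ and $\psi_i,b\in L^1(0,1)$. We always assume that
\begin{equation}
  \label{eq:support}
  b\text{ does not vanish almost everywhere on any subinterval.}
\end{equation}
One step for $y'=g(t,y)$ determines a slab function $u=u^n\in X^d$ and a step
value $u_{n+1}$ by
\begin{equation}
  \label{eq:step}
  u=u_n+\I F,\qquad u_{n+1}=u_n+\ell(F),\qquad
  F(s)=\Delta t\,g(t_n+s\Delta t,u(s)).
\end{equation}
We call $U:=\ran\I$ the trial space. The method is \emph{conservative} if
$b\equiv1$. It has order at least $p$ if the error in the step value after one
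step is $O(\Delta t^{p+1})$ for every smooth $g$.

This is the continuous-stage RK form of a Galerkin method \cite{Hairer10,TS}.
Indeed, suppose that $u-u_n\in U$ is defined by $H(u-u_n,v)=\int_0^1Fv\ds$ for
all $v$ in a test space $V\subset L^1(0,1)$, where $H$ is any nondegenerate
bilinear form on $U\times V$, and that $u_{n+1}=u(1)$. Bases of $U$ and $V$ that
are dual with respect to $H$ then give \eqref{eq:method}, with
$b=\sum_i\varphi_i(1)\psi_i$. Standard DG and continuous Petrov--Galerkin
methods have $m=1$ and $b\equiv1$.

A method is \emph{unconditionally stable} if there is a constant $C$ such that
every discrete solution of $y'=S(t)y$ satisfies
\begin{equation}
  \label{eq:stable}
  \max_{0\le n<N}\|u^n\|_\infty\le C|u_0|.
\end{equation}
This is required for all $d$, all $N$, and all skew-symmetric
$S(t)\in\R^{d\times d}$ whose entries belong to $X$ on each slab.

Set $\ip{F}{G}:=\ell(FG)$. By \eqref{eq:support} this form is nondegenerate on
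$X$. Define the dissipation form and the space of multipliers by
\[
  \D(F,G):=\ip{F}{\I G}+\ip{G}{\I F}-\ell(F)\ell(G),\qquad
  \M:=\{\phi\in X:\phi U\subset U\}.
\]
Expanding $|u_n+\ell(F)|^2$ shows that every solution of \eqref{eq:step}
satisfies
\begin{equation}
  \label{eq:energy}
  |u_{n+1}|^2=|u_n|^2+2\ip{F}{u}-\D(F,F).
\end{equation}

\begin{theorem}
\label{thm:char}
A method is unconditionally stable if and only if there are a positive function
$\phi\in\M$ and a constant $\alpha>0$ such that, for all $F\in X$,
\begin{subequations}
\label{eq:conditions}
\begin{align}
  \D(F,F)&\ge0, \label{eq:alg}\\
  \ip{F}{\phi\I F}&\ge\alpha\|\I F\|_\infty^2. \label{eq:coer}
\end{align}
\end{subequations}
Suppose in addition that $b\ge0$, and let the entries of $A$ and $f$ belong to
$X$ on each slab. Then every discrete solution of \eqref{eq:ode} satisfies
\begin{equation}
  \label{eq:forced}
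  \max_{0\le n<N}\|u^n\|_\infty\le C\Big(|u_0|+\sum_{n=0}^{N-1}\gamma_n\Big),
  \qquad \gamma_n:=\Delta t\int_0^1b(s)|f(t_n+s\Delta t)|\ds,
\end{equation}
where $C$ depends only on the method.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{ap:char}. It uses the two lemmas below.
\end{proof}

We say that a slab equation is in \emph{weighted Galerkin form} if it reads
\begin{equation}
  \label{eq:wg}
  u\in U^d,\qquad H(u-u_n,v)=\int_0^1\kappa F\cdot v\ds\quad\forall v\in U^d,
\end{equation}
where $1\in U$, the form $H$ is nondegenerate on $U\times U$, and
$\kappa\in L^1(0,1)$ has the property \eqref{eq:support}.

\begin{lemma}[Galerkin form]
\label{lem:form}
Assume \eqref{eq:alg}. Then $H(\I F,v):=\ip{F}{v}$ is well defined on
$U\times U$, and the slab equation has the weighted Galerkin form \eqref{eq:wg}
with $\kappa=b$. Every $\phi\in\M$ belongs to $U$ and is constant on each piece.
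\end{lemma}
\begin{proof}
If $\I F=0$, then $0\le\D(F,F)=-\ell(F)^2$. Hence $\ell(F)=0$ and, by the
Cauchy--Schwarz inequality for $\D$, $0=\D(F,G)=\ip{F}{\I G}$ for all $G$. Thus
$\ker\I\subset U^\perp$. Both spaces have codimension $\dim U$ in $X$, so they
are equal. It follows that $H$ is well defined and nondegenerate. The functional
$\ell=\ip{\cdot}{1}$ vanishes on $U^\perp$, so it equals $\ip{\cdot}{v}$ for
some $v\in U$. Nondegeneracy gives $v=1$. This proves \eqref{eq:wg} and
$\M\subset U$.

Multiplication by $\phi\in\M$ is an endomorphism of $U$. Applying its
characteristic polynomial to the function $1$ shows that $\phi$ takes finitely
many values. It is therefore constant on each piece.
\end{proof}

For $u\in U^d$ let
$\mathcal{N}(u):=\{v\in U^d:u_iv_j=u_jv_i\text{ for all components }i,j\}$.
These are the test functions that are pointwise parallel to $u$. They annihilate
every skew-symmetric term, and the next lemma shows that they give the only
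restrictions on a discrete solution.

\begin{lemma}[Realization]
\label{lem:real}
Consider a weighted Galerkin form and let $u\in U^d$ and $u_n\in\R^d$. There is
a skew-symmetric $S\in X^{d\times d}$ such that \eqref{eq:wg} holds with $F=Su$
if and only if $H(u-u_n,v)=0$ for all $v\in\mathcal{N}(u)$.
\end{lemma}
\begin{proof}
As $S$ varies, the functionals $v\mapsto\int_0^1\kappa\,v\cdot Su\ds$ form a
linear subspace of the dual of $U^d$. They all vanish at $v$ if and only if
$\int_0^1\kappa G(u_iv_j-u_jv_i)\ds=0$ for all $G\in X$ and all $i,j$, that is,
if and only if $v\in\mathcal{N}(u)$. Since $U^d$ has finite dimension, this
subspace consists of all functionals that vanish on $\mathcal{N}(u)$.
\end{proof}

\begin{remark}
\label{rem:smooth}
A step depends on $S$ only through its integrals against finitely many $L^1$
functions. These integrals can be matched by a smooth $S$ that is compactly
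supported in the slab. Restricting \eqref{eq:stable} to smooth $S$ therefore
changes nothing. The proof of Theorem~\ref{thm:char} also gives a dichotomy. If
\eqref{eq:conditions} fails, then either the amplification on a single slab is
unbounded, or it grows geometrically with $N$.
\end{remark}

\begin{remark}
\label{rem:rk}
Theorem~\ref{thm:char} and its proof remain valid when $X$ consists of the
functions on a finite set of nodes, $\I$ is a matrix, and $\ell$ is a quadrature
rule with nonzero weights. If $\I$ is invertible, then $\M=X$. For positive
quadrature weights, \eqref{eq:alg} is then algebraic stability, and
\eqref{eq:coer} is the existence of the stage weights assumed in \cite{HLR}. The
Radau IIA methods have both properties for every number of stages
\cite[Sections IV.12 and IV.14]{HW}.
\end{remark}

\section{Order barriers}
\label{s:barriers}

Let $(JF)(s):=\int_0^sF$ and $E:=\I-J$. To verify the order of our examples we
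use the following version of Butcher's simplifying assumptions \cite{Butcher}.
It is proved in Appendix~\ref{ap:order}.

\begin{lemma}[Order]
\label{lem:order}
Let $r\ge1$ and $0\le r'\le r$. Consider the conditions
\begin{subequations}
\begin{align}
  EF&=0 &&\forall F\in\Pol_{r-1}, \label{eq:C}\\
  \ell(F)&=\textstyle\int_0^1F\ds &&\forall F\in\Pol_{r+r'}, \label{eq:B}\\
  \ip{P'}{\I G}&=\ip{P(1)-P}{G} &&\forall P\in\Pol_{r'},\ G\in X. \label{eq:D}
\end{align}
\end{subequations}
Under \eqref{eq:C}, the local error of the slab function is
$O(\Delta t^{r+1})$. Under all three conditions, the order is at least $r+r'+1$.
If also $b\equiv1$ and $\ip{s^{r'}}{Es^r}=0$, it is at least $r+r'+2$. If $r'=r$
and \eqref{eq:alg} holds, then \eqref{eq:D} follows from \eqref{eq:C} and
\eqref{eq:B}.
\end{lemma}

\subsection{Continuous trial functions}

In this subsection $m=1$. We show that the scalar equation $y'=i\omega(t)y$,
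with $\omega$ real, already detects instability. We write
$U_{\mathbb{C}}=U+iU$.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Let $U\subset C[0,1]$ have finite dimension and contain $1$. Then the cone
$\mathcal{G}:=\{u\in U_{\mathbb{C}}:\mathcal{N}(u)=\R u\}$ is dense in
$U_{\mathbb{C}}$.
\end{lemma}
\begin{proof}
The space $\mathcal{N}(u)$ is the kernel of the real linear map
$L_u:U_{\mathbb{C}}\to X$, $L_uv=\im(\bar uv)$. This map depends linearly on
$u$, so the functions $u$ for which its rank is maximal form a dense set. Take
such a $u$ so close to $1$ that it has no zeros, and let $v\in\ker L_u$. Then
$v=\phi u$ with $\phi$ real and continuous.

We use a standard property of spaces of matrices of bounded rank, cf.\
\cite{Flanders}: $L_zv\in\ran L_u$ for every $z\in U_{\mathbb{C}}$. To see this,
let $L_uv_1,\dots,L_uv_j$ be a basis of $\ran L_u$. If $L_zv\notin\ran L_u$,
then $L_{u+\epsilon z}v_1,\dots,L_{u+\epsilon z}v_j$ and
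$\epsilon^{-1}L_{u+\epsilon z}v=L_zv$ are independent for small $\epsilon\ne0$.
This contradicts maximality.

Now $L_zv=-\phi L_uz$. Multiplication by $\phi$ therefore maps the
finite-dimensional space $\ran L_u$ into itself. This space contains
$L_u(iu)=|u|^2>0$. As in Lemma~\ref{lem:form}, $\phi$ takes finitely many
values and is constant. Hence $\ker L_u$ has dimension one for this $u$, and so
for every $u$ of maximal rank.
\end{proof}

\begin{lemma}[Amplification]
\label{lem:amp}
Consider a weighted Galerkin form with $m=1$. Let $q(\cdot,\cdot)$ be the
symmetric part of $H$ and let $q(v):=q(v,v)$. Let $\rho(s)$ be the supremum of
$|u(s)|$ over all solutions of \eqref{eq:wg} with $F=i\omega u$, $\omega\in X$,
and $|u_n|\le1$.
\begin{enumerate}
\item[(i)] If $q(w)=0$ for some $w\in U\setminus\{0\}$, then
$\sup_s\rho(s)=\infty$.
\item[(ii)] If $q$ is positive definite, define $e,e_s\in U$ by $q(e,v)=H(1,v)$
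and $q(e_s,v)=v(s)$ for all $v\in U$. Then
\begin{equation}
  \label{eq:rho}
  \rho(s)=\tfrac12\Big(|e(s)|+\sqrt{q(e)\,q(e_s)}\Big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda$ be the complex linear extension of $H(1,\cdot)\ne0$. Testing with
$u$ shows that every solution satisfies
\begin{equation}
  \label{eq:quadric}
  q(u)=\re\big(\bar u_n\lambda(u)\big).
\end{equation}
Conversely, by Lemma~\ref{lem:real}, every $u\in\mathcal{G}$ that satisfies
\eqref{eq:quadric} is a solution for some $\omega$.

(i) Fix $v\in U$ with $\lambda(v)\ne0$. For all real $\Lambda$ we have
$q(v+i\Lambda w)=q(v)$ and $|\lambda(v+i\Lambda w)|\ge|\lambda(v)|$. Choose
$u\in\mathcal{G}$ sufficiently close to $v+i\Lambda w$ and set
$u_n=q(u)/\overline{\lambda(u)}$. Then \eqref{eq:quadric} holds. As
$\Lambda\to\infty$, $u_n$ stays bounded and $\|u\|_\infty\to\infty$.

(ii) By complex linearity we may take $u_n=1$. Then \eqref{eq:quadric} describes
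the sphere $q(u-e/2)=q(e)/4$. The maximum of $|u(s)|$ on this sphere is the
right-hand side of \eqref{eq:rho}, and it is attained at some $u\ne0$. The
rescaling $u\mapsto(\re\lambda(u)/q(u))u$ is continuous away from $0$, maps into
the sphere, and fixes its nonzero points. By Lemma~\ref{lem:rigid}, the
maximizer is therefore a limit of points of $\mathcal{G}$ on the sphere.
\end{proof}

Let $R(z):=1+z\,\ell((1-z\I)^{-1}1)$ be the stability function. A method of
order $p$ has $R(z)=\exp(z)+O(z^{p+1})$.

\begin{theorem}
\label{thm:three}
Let $m=1$, and suppose that \eqref{eq:stable} holds with constant $C$ for the
scalar equations $y'=i\omega(t)y$. Then the method is unconditionally stable and
its order is at most three. More precisely, if $R(z)=\exp(z)-c_4z^4+O(z^5)$,
then
\begin{equation}
  \label{eq:errconst}
  c_4\ge\frac{1}{288\,C^2\,\|b\|_{L^1}^2}.
\end{equation}
The standard DG method of degree one is conservative, unconditionally stable,
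and of order three.
\end{theorem}
\begin{proof}
\textbf{Step 1.} The derivation of \eqref{eq:alg} in Appendix~\ref{ap:char} uses
only scalar equations. Thus Lemma~\ref{lem:form} applies, and $q\ge0$. By
Lemma~\ref{lem:amp}(i), $q$ is positive definite. Hence \eqref{eq:coer} holds
with $\phi=1$, and the method is unconditionally stable.

\textbf{Step 2.} Let $R(z)=\exp(z)-c_4z^4+O(z^5)$ and $c:=\I1$. Then
$\ell(1)=1$, $\ell(c)=1/2$, and $\ell(\I c)=1/6$. For $u_n=1$ and $F=i\xi u$
with a small real constant $\xi$, we have $\re u=1+O(\xi^2)$ and
$\im u=\xi c+O(\xi^3)$. By \eqref{eq:energy},
\[
  \xi^2\big[\D(\re u,\re u)+\D(\im u,\im u)\big]
  =1-|R(i\xi)|^2=2c_4\xi^4+O(\xi^5).
\]
The terms of order $\xi^2$ give $\D(1,1)=0$, and so $\D(1,\cdot)=0$. The terms
of order $\xi^4$ then give $\D(c,c)=2c_4$. Let $w:=\I(1-2c)$. Since
$\ell(1-2c)=0$,
\begin{equation}
  \label{eq:bubble}
  q(w)=\tfrac12\D(1-2c,1-2c)=4c_4,\qquad \ell(w)=\tfrac16.
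\end{equation}
In particular $w\ne0$, so $c_4>0$. This excludes order four.

\textbf{Step 3.} The identity $\D(1,\cdot)=0$ says that $2q(c,v)=H(v,1)$ for all
$v\in U$. Hence $H(1,v)=2q(1-c,v)$, that is, $e=2(1-c)$. It also gives
$2q(c,1)=q(1)$ and $2q(c)=\ell(1)=1$, so that $q(e)=2$. By \eqref{eq:bubble}
there is an $s$ with $|w(s)|\ge1/(6\|b\|_{L^1})$. By \eqref{eq:rho},
\[
  C^2\ge\tfrac14q(e)q(e_s)\ge\frac{w(s)^2}{2q(w)}
  \ge\frac{1}{288\,c_4\,\|b\|_{L^1}^2}.
\]

\textbf{Step 4.} For standard DG, $2q(v)=v(0)^2+v(1)^2$ and $H(v,1)=v(1)$. This
gives \eqref{eq:alg}, and on $\Pol_1$ it gives \eqref{eq:coer} with $\phi=1$.
Lemma~\ref{lem:order} with $r=r'=1$ gives order three.
\end{proof}

The bound \eqref{eq:errconst} does not involve $\dim U$. For $b\ge0$ we have
$\|b\|_{L^1}=1$, so enlarging the trial space cannot even bring a method close
to order four unless its stability constant diverges.

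\begin{remark}
Consider the inviscid Oseen equations on a periodic square with wind
$(\beta(t),0)$. For the velocity $(0,\re(y(t)\exp(-ijx_1)))$ and zero pressure
they reduce to $y'=ij\beta(t)y$. Given a smooth $\omega$, the wind
$\beta=\omega/j$ is small in any fixed $C^r$ norm once $j$ is large. By
Remark~\ref{rem:smooth}, a method with $m=1$ and order above three therefore has
no $L^\infty(L^2)$ bound that is uniform in $\Delta t$, in the number of Fourier
modes, and over the winds with $\|\beta\|_{C^r}\le1$.
\end{remark}

\begin{remark}
The barrier also applies to over-integration. In the setting of
Remark~\ref{rem:rk}, let $U=\Pol_k$ and let there be at least $k+2$ nodes.
Suppose that $\phi\in\M\subset\Pol_k$ has degree $j\ge1$. Then $\phi s^{k+1-j}$
has degree $k+1$ and agrees with an element of $\Pol_k$ at $k+2$ points, which
is impossible. Thus $\M=\R$, and Theorem~\ref{thm:char} and Step 2 above limit
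the order of an unconditionally stable method to three. With $k+1$ nodes,
Radau IIA has order $2k+1$.
\end{remark}

\subsection{Conservative methods with several pieces}

The two constructions that follow use an elementary fact about quadratic forms
in finite dimensions. If $q_0\ge0$, and $q_1>0$ at every nonzero null vector of
$q_0$, then $q_0+\epsilon q_1$ is positive definite for small $\epsilon>0$. This
follows from the compactness of the unit sphere.

\begin{theorem}
\label{thm:cons}
Let $m\ge2$ and fix any partition into $m$ pieces. The highest order of a
conservative, unconditionally stable method is $2m+2$.
\end{theorem}
\begin{proof}
Here $\ip{\cdot}{\cdot}$ is the $L^2(0,1)$ inner product. We denote its norm by
$\|\cdot\|$.

\textbf{Step 1.} Suppose that such a method has order $p\ge2m+3$. We show that
$E=0$ on $\Pol_m$, adapting an argument of Hairer \cite{Hairer80}. Apply the
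method, with zero initial values, to the system $y_1'=t^j$, $y_2'=t^iy_1$ and to
the system $y_1'=t^j$, $y_2'=y_1$, $y_3'=t^iy_2$. This gives
\begin{equation}
  \label{eq:ordercond}
  \ip{s^i}{Es^j}=0\quad(i+j+2\le p),\qquad
  \ip{s^i}{(\I^2-J^2)s^j}=0\quad(i+j+3\le p).
\end{equation}
Integration by parts gives $\D(F,G)=\ip{F}{EG}+\ip{G}{EF}$. Let $F=s^j$ with
$j\le m$. By \eqref{eq:ordercond}, $\D(F,F)=0$. Hence $\D(F,EF)=0$ by
\eqref{eq:alg}. Since $E^2=\I^2-J^2-JE-EJ$, we obtain
\[
  \|EF\|^2=-\ip{F}{E^2F}
  =-\ip{F}{(\I^2-J^2)F}+\ip{J^*F}{EF}+\ip{F}{EJF}.
\]
Both $JF$ and $J^*F=\int_s^1F$ belong to $\Pol_{j+1}$. All three terms therefore
vanish by \eqref{eq:ordercond}.

\textbf{Step 2.} Let $\pi(s)=\prod_{j=0}^m(s-\theta_j)$. By Step 1,
$\I\pi'=\pi$. Every $\phi\in\M$ is constant on each piece, and $\pi$ vanishes at
both ends of each piece. Hence
$\ip{\pi'}{\phi\I\pi'}=\int_0^1\phi\pi\pi'\ds=0$. This contradicts
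\eqref{eq:coer} and proves the upper bound.

\textbf{Step 3.} We construct a method that attains the bound. Let $W$ be the
piecewise polynomials of degree at most $m+1$. Let $\Pi_W$ and $\Pi$ be the
orthogonal projections onto $W$ and $\Pol_m$. Let $L$ be the Legendre polynomial
of degree $m$ on $[0,1]$, and let $\chi=m-j$ on the $j$th piece. Since $m\ge2$,
the sum $\Pol_m+\chi\Pol_m\subset W$ is direct. There is thus a $\delta\in W$
such that
\[
  \ip{\delta}{F}=0,\qquad\ip{\delta}{\chi F}=\ip{L}{F}\qquad\forall F\in\Pol_m.
\]
Take $b\equiv1$ and
\[
  \I F:=\Pi_WJ\Pi_WF+\ip{L}{F}\delta-\ip{\delta}{F}L+(\Pi_W-\Pi)F.
\]
Then $\I=\I\Pi_W$ maps into $W$, and
\begin{equation}
  \label{eq:q0}
  \ip{F}{\I F}=\tfrac12\ell(F)^2+\|(\Pi_W-\Pi)F\|^2.
\end{equation}
This proves \eqref{eq:alg}. For $F\in\Pol_m$ we have $EF=\ip{L}{F}\delta$. Hence
$E=0$ on $\Pol_{m-1}$ and $\ip{s^m}{Es^m}=0$. Lemma~\ref{lem:order} with
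$r=r'=m$ gives order $2m+2$.

\textbf{Step 4.} The null vectors of \eqref{eq:q0} in $W$ are the $F\in\Pol_m$
with $\ell(F)=0$. For these,
\[
  \ip{F}{\chi\I F}=\tfrac12\sum_{j=1}^{m-1}(JF)(\theta_j)^2+\ip{L}{F}^2.
\]
If this vanishes, then $JF$ has degree at most $m$ and vanishes at
$\theta_0,\dots,\theta_m$, so $F=0$. Thus $\ip{F}{\phi\I F}$ is positive
definite on $W$ for $\phi=1+\epsilon\chi$ and small $\epsilon>0$. In particular
$U=W$, and so $\phi\in\M$. Both sides of \eqref{eq:coer} depend only on
$\Pi_WF$, so \eqref{eq:coer} holds. Theorem~\ref{thm:char} completes the proof.
\end{proof}

\subsection{A new weighted DG method of arbitrary order}

Step 2 above uses $b\equiv1$. If the weight may vary within the pieces, one
interior discontinuity removes the barrier.

Let $k\ge1$ and $m=2$, with break point $\theta\in(0,1)$. Let
$\eta(s)=\theta-s$ on the first piece. On the second piece let $\eta$ be the
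polynomial of degree at most $2k$ for which $\int_0^1\eta P\ds=0$ for all
$P\in\Pol_{2k}$. Fix $\sigma>0$ so small that $b:=1+\sigma\eta$ is positive.
Then $\ip{\cdot}{\cdot}$ is an inner product, and $\ell$ is exact on
$\Pol_{2k}$. Let $U$ be the piecewise polynomials of degree at most $k$, and let
$\Pi$ be the $\ip{\cdot}{\cdot}$-orthogonal projection onto $\Pol_k$. Define the
method by \eqref{eq:wg} with $\kappa=b$ and
\begin{equation}
  \label{eq:newH}
  H(u,v):=\int_0^1(\Pi u)'\,\Pi v\ds+(\Pi u)(0)(\Pi v)(0)
  +\ip{u-\Pi u}{v-\Pi v}.
\end{equation}
Testing with constants shows that $u_{n+1}=u_n+\ell(F)=(\Pi u)(1)$.

\begin{theorem}
\label{thm:two}
For every $k\ge1$ this method is well defined, is unconditionally stable,
satisfies \eqref{eq:forced}, and has order at least $2k+1$.
\end{theorem}
\begin{proof}
For $v\in U$,
\begin{equation}
  \label{eq:newenergy}
  2H(v,v)=(\Pi v)(1)^2+(\Pi v)(0)^2+2\ip{v-\Pi v}{v-\Pi v}\ge H(v,1)^2.
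\end{equation}
The null vectors of this form are the $w\in\Pol_k$ with $w(0)=w(1)=0$. Let
$\chi$ be the indicator function of the first piece. Since $\ell$ is exact on
$\Pol_{2k}$, a nonzero null vector satisfies
\[
  H(w,\chi w)=\ip{w'}{\Pi(\chi w)}=\int_0^\theta bww'\ds
  =\tfrac12w(\theta)^2+\tfrac\sigma2\int_0^\theta w^2\ds>0.
\]
Hence $H(v,\phi v)$ is positive definite on $U$ for $\phi=1+\epsilon\chi$ and
small $\epsilon>0$. It follows that $H$ is nondegenerate, that the resulting
operator $\I$ has range $U$, and that \eqref{eq:coer} holds. Inequality
\eqref{eq:newenergy} is \eqref{eq:alg}, so Theorem~\ref{thm:char} applies.
Finally, for $F\in\Pol_{k-1}$ we have
$H(JF,v)=\int_0^1F\,\Pi v\ds=\ip{F}{v}$, that is, $EF=0$.
Lemma~\ref{lem:order} with $r=r'=k$ gives the order.
\end{proof}

\begin{remark}
The matrix $A$ in \eqref{eq:forced} may depend on the discrete solution. For the
Navier--Stokes equations in two or three dimensions, with a skew-symmetric
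convection form, every solution of this exactly integrated method is therefore
bounded in $L^\infty(L^2)$ independently of the viscosity, the mesh, and the
time step. The method has twice as many unknowns as DG of degree $k$.
\end{remark}

\section{Weighted discontinuous Galerkin time-stepping}
\label{s:weighted}

Let $\kappa\in C^1[0,1]$ be positive, with $\kappa(0)=1$ and $\kappa'<0$.
Weighted DG of degree $k$ is \eqref{eq:wg} with $U=\Pol_k$, $u_{n+1}=u(1)$, and
$H(u,v)=\int_0^1\kappa u'v\ds+u(0)v(0)$. It is coercive, because
\begin{equation}
  \label{eq:qkappa}
  2q(v)=v(0)^2+\kappa(1)v(1)^2-\int_0^1\kappa'v^2\ds.
\end{equation}
The method of \cite{HLR} has $\kappa(s)=\exp(-s)$. For an autonomous problem,
such as the Stokes problem, stability is governed by $R$ alone, and high order
is not excluded. The choice of weight is nevertheless decisive.

\begin{theorem}
\label{thm:weights}
Let $k\ge1$ and $a>0$.
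\begin{enumerate}
\item[(i)] For $\kappa(s)=\exp(-as)$ the order is exactly $k$, and
$|R(i\xi)|>1$ for some real $\xi$.
\item[(ii)] For $\kappa(s)=(1+as)^{-1}$ the order is exactly $2k$, and the method
is L-stable: $|R(z)|\le1$ for $\re z\le0$, and $R(\infty)=0$.
\item[(iii)] If one weight $\kappa$ gives order at least $2k$ for every $k\ge2$,
then it has the form in (ii).
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1.} Define $K\in\Pol_k$ by $\int_0^1\kappa Kv\ds=v(0)$ for all
$v\in\Pol_k$. Then $K\ne0$ is orthogonal to $\Pol_{k-1}$ for the weight
$s\kappa$. It therefore has degree $k$, with leading coefficient $\gamma\ne0$,
and simple zeros $c_1,\dots,c_k\in(0,1)$. The functional
$\mathcal{E}(G):=G(0)-\int_0^1\kappa KG\ds$ vanishes on $\Pol_k$. Subtracting
the interpolant of $G$ at $0,c_1,\dots,c_k$ gives, with a divided difference,
\[
  \mathcal{E}(G)=-\gamma^{-1}\int_0^1s\kappa K^2\,G[0,c_1,\dots,c_k,s]\ds.
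\]
Hence $\mathcal{E}(G)\ne0$ whenever $G^{(k+1)}>0$ on $[0,1]$.

\textbf{Step 2.} For $F=zu$ the slab equation is $u'-zu=(u_n-u(0))K$. For
$z\ne0$ this is equivalent to
$u=-(u_n-u(0))\sum_{j=0}^kz^{-j-1}K^{(j)}$. Set
\[
  Q(z):=z^{k+1}-\sum_{j=0}^kK^{(j)}(0)z^{k-j},\qquad
  P(z):=-\sum_{j=0}^kK^{(j)}(1)z^{k-j}.
\]
We have $Q(0)\ne0$. At a zero $z$ of $Q$ there is a solution $u\ne0$ with
$u_n=0$, and then $0<q(u)=\re z\int_0^1\kappa|u|^2\ds$. Thus $Q$ has no zeros
with $\re z\le0$. For $u_n=1$ we find $1-u(0)=z^{k+1}/Q(z)$ and $R=P/Q$.
Integrating $(\exp(-zs)u)'$ over $[0,1]$ gives
\begin{equation}
  \label{eq:pade}
  Q(z)-\exp(-z)P(z)=z^{k+1}\Psi(z),\qquad
  \Psi(z):=\mathcal{E}\big(\exp(-zs)/\kappa\big).
\end{equation}
Note also that \eqref{eq:C} holds with $r=k$ for every weight. Since
$u_{n+1}=u(1)$, Lemma~\ref{lem:order} shows that the order is always at least
$k$.

\textbf{Step 3.} Let $\kappa=\exp(-as)$. By Step 1, $\Psi(0)\ne0$. Thus
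$\exp(-z)R(z)=1+cz^{k+1}+O(z^{k+2})$ with $c\ne0$, and the order is exactly $k$.

For the second claim we count zeros, as in the theory of order stars
\cite{WHN}. Suppose that $|R|\le1$ on the imaginary axis. For $\epsilon>0$ let
\[
  Z_\epsilon(z):=Q(z)-(1+\epsilon^{k+1})^{-1}\exp(-z)P(z).
\]
Rouch\'e's theorem on large half-discs shows that $Z_\epsilon$ has at most $k+1$
zeros with $\re z>0$. The function $\Psi(z)=\mathcal{E}(\exp((a-z)s))$ has a
zero of multiplicity at least $k+1$ at $z=a$. By \eqref{eq:pade} and Hurwitz's
theorem, $k+1$ zeros of $Z_\epsilon$ tend to $a$ as $\epsilon\to0$.

The roots of $c\zeta^{k+1}=1$ sum to zero, so one of them has $\re\zeta\ge0$. If
$\re\zeta=0$, then $|R(\epsilon\zeta)|=1+\epsilon^{k+1}+O(\epsilon^{k+2})>1$,
contrary to our assumption. If $\re\zeta>0$, we use that
$\epsilon^{-k-1}(\exp(-\epsilon z)R(\epsilon z)-1)\to cz^{k+1}$ locally
uniformly. By Hurwitz's theorem $Z_\epsilon$ has a further zero
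$\epsilon(\zeta+o(1))$ in the right half-plane. This is again a contradiction.

\textbf{Step 4.} Let $\kappa=(1+as)^{-1}$. Testing with $1/\kappa$ shows that
$b\equiv1$. Testing with $(G(1)-G)/\kappa$, $G\in\Pol_{k-1}$, and integrating by
parts gives \eqref{eq:D} with $r'=k-1$. The order is thus at least $2k$. It is
not higher, by \eqref{eq:pade} and $\mathcal{E}(s^k(1+as))\ne0$. The polynomial
$|Q(i\xi)|^2-|P(i\xi)|^2$ is even and monic of degree $2k+2$, and it is
$O(\xi^{2k+1})$ at zero. It therefore equals $\xi^{2k+2}$. Since $R$ has no
poles with $\re z\le0$ and $R(\infty)=0$, the maximum principle proves (ii).

\textbf{Step 5.} If $k\ge2$ and the order is at least $2k$, then $\Psi'(0)=0$.
This says that $1/\kappa$ is orthogonal to $K$ for the weight $s\kappa$. As $k$
varies, the polynomials $K$ form a complete orthogonal system for that weight.
Hence $1/\kappa\in\Pol_1$, which proves (iii).
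\end{proof}

The loss of order in (i) occurs for the Stokes problem. If $f=0$ and the initial
velocity is a discrete Stokes eigenfunction with eigenvalue $\mu>0$, the error at
time $T$ is proportional to $R(-\mu\Delta t)^N-\exp(-\mu T)$. By Step 3 this is
exactly of order $\Delta t^k$.

\begin{remark}
For time-dependent convection, \eqref{eq:rho} and \eqref{eq:qkappa} give the
exact worst-case growth per step. For $\kappa=\exp(-s)$ one finds
$\rho(1)\approx1.40$ for $k=1$ and $\rho(1)\approx1.52$ for $k=2$.

For $k\ge2$, letting $a$ depend on $\Delta t$ in $\kappa=\exp(-as)$ does not
restore \eqref{eq:stable}. Let $w=s(1-s)$. Since $q(e)\ge H(1,1)^2/q(1)=1$, we
have $\rho(1/2)\ge1/(8\sqrt{q(w)})$. Moreover $q(w)\to0$ both as $a\to0$ and as
$a\to\infty$. A uniform bound on one slab therefore confines $a$ to a compact
subset of $(0,\infty)$. On that set $\rho(1)$ is continuous and, by
Theorem~\ref{thm:weights}(i), larger than one. The worst-case growth is then
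geometric in $N$.
\end{remark}

\section{Preconditioning}
\label{s:precon}

Let $M_h$, $K_h$, and $B_h$ be the mass, stiffness, and divergence matrices of a
discretization of the Stokes problem with viscosity $\nu$. Set
$\tau=1/\Delta t$ and $P_v=\tau M_h+\nu K_h$. We assume that $P_q$ is symmetric
positive definite and that $B_h$ is bounded and inf-sup stable, with constants
$c_b$ and $\beta$, in the norms induced by $P_v$ and $P_q$. Conditions under
which these constants are uniform for the Cahouet--Chabard choice of $P_q$ are
given in \cite{MW}.

We use the following result \cite[Theorem 1]{HLR}. Suppose that, in the norms
induced by symmetric positive definite matrices $\mathbf{P}_v$ and
$\mathbf{P}_q$, the matrix $\mathbf{A}$ is bounded by $c_a$ and coercive with
constant $\alpha_0$, and $\mathbf{B}$ is bounded by $c_b$ and inf-sup stable
with constant $\beta$. If $\omega_1>c_a^2/(2\alpha_0)$ and
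$\omega_1\omega_2>c_a^2/(4\alpha_0)$, then
\begin{equation}
  \label{eq:fov}
  \begin{bmatrix}\mathbf{A}&\mathbf{B}^T\\-\mathbf{B}&0\end{bmatrix}
  \quad\text{and}\quad
  \begin{bmatrix}\omega_1\mathbf{P}_v&\mathbf{B}^T\\0&\omega_2\mathbf{P}_q\end{bmatrix}
\end{equation}
are FOV equivalent in the inner product induced by
$\operatorname{diag}(\omega_1\mathbf{P}_v,\omega_2\mathbf{P}_q)^{-1}$. The
equivalence constants depend only on $\alpha_0$, $c_a$, $\beta$, $c_b$,
$\omega_1$, and $\omega_2$.

\begin{corollary}
Consider an unconditionally stable method with $b\ge0$, or a weighted DG method
of Section~\ref{s:weighted}. Use the trial space $U$ in time for both velocity
and pressure. In suitable temporal trial and test bases, and for sufficiently
large $\omega_1$ and $\omega_2$, the Stokes slab matrix is FOV equivalent to the
preconditioner in \eqref{eq:fov} with
\[
  \mathbf{P}_v=I\otimes P_v,\qquad\mathbf{P}_q=I\otimes P_q,\qquad
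  \mathbf{B}=I\otimes B_h.
\]
The required size of $\omega_1$ and $\omega_2$ depends only on the time-stepping
method. The equivalence constants depend in addition only on $\beta$, $c_b$,
$\omega_1$, and $\omega_2$.
\end{corollary}
\begin{proof}
In the first case take $\kappa=b$ and $\phi$ from Theorem~\ref{thm:char}. In the
second take $\phi=1$. Let $\{x_j\}$ be a basis of $U$ that is orthonormal for
the weight $\phi\kappa$, and test \eqref{eq:wg} and the divergence constraint
with the basis $\{\phi x_i\}$. Then $\mathbf{B}=I\otimes B_h$ and
\[
  \mathbf{A}=\tau\,\mathbb{H}\otimes M_h+\nu\,I\otimes K_h,\qquad
  \mathbb{H}_{ij}=H(x_j,\phi x_i).
\]
By \eqref{eq:coer} or \eqref{eq:qkappa}, the smallest eigenvalue $\lambda_0$ of
$(\mathbb{H}+\mathbb{H}^T)/2$ is positive. The result above applies with
$\alpha_0=\min\{1,\lambda_0\}$ and $c_a=\max\{1,\|\mathbb{H}\|_2\}$.
\end{proof}

In particular, the preconditioner of \cite{HLR} is available for the methods of
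Theorems~\ref{thm:cons}, \ref{thm:two}, and~\ref{thm:weights}(ii).

\appendix

\section{Proof of Theorem~\ref{thm:char}}
\label{ap:char}

\begin{proof}
\textbf{Step 1.} We show that stability implies \eqref{eq:alg}, following the
argument for RK methods in \cite{BB}. Suppose that $\D(\omega,\omega)<0$ for
some $\omega\in X$. For small $\epsilon$, the scalar step with
$F=i\epsilon\omega u$ and $u_n=1$ has a solution $u=1+O(\epsilon)$. By
\eqref{eq:energy},
\[
  |u_{n+1}|^2=1-\epsilon^2\D(\omega,\omega)+O(\epsilon^3)>1.
\]
Repeat this step on $N-1$ slabs and take $S=0$ on the last. Then
$\|u^{N-1}\|_\infty$ grows geometrically with $N$, which contradicts
\eqref{eq:stable}.

\textbf{Step 2.} We show that stability implies \eqref{eq:coer}. By Step 1,
Lemma~\ref{lem:form} applies. Let $M=\dim U$ and $q_\phi(v):=H(v,\phi v)$ for
$\phi\in\M$. Suppose that no $q_\phi$ is positive definite. In a basis of $U$,
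these forms are a subspace of the symmetric matrices that does not meet the open
positive definite cone. By separation, as in \cite{BBP}, a nonzero positive
semidefinite matrix is orthogonal to this subspace. Writing it as a sum of
rank-one matrices gives $w\in U^M\setminus\{0\}$ such that
\begin{equation}
  \label{eq:null}
  H(w,\phi w)=0\qquad\forall\phi\in\M.
\end{equation}

Let the components of $x\in U^M$ be a basis of $U$. Define $\Gamma:U\to\M^*$ by
$\Gamma(z)(\phi):=H(z,\phi(1+z))$. Then $\Gamma(0)=0$, and the derivative at $0$
is $z\mapsto H(z,\cdot)|_{\M}$. It is onto, because $H$ is nondegenerate and
$\M\subset U$. For a small $\epsilon>0$ there is therefore a $z\in U$ such that
\begin{equation}
  \label{eq:correct}
  H(z,\phi(1+z))+\epsilon^2H(x,\phi x)=0\qquad\forall\phi\in\M.
\end{equation}
Let $d=2M+1$ and, for any $\Lambda>0$, set
\[
  u:=(1+z,\ \Lambda w,\ \epsilon x)\in U^d,\qquad u_0:=(1,0,\dots,0).
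\]
The components of $u$ span $U$, which contains $1$, so $u$ has no zeros. Any
$v\in\mathcal{N}(u)$ is thus of the form $\phi u$ with $\phi\in X$. Since the
components of $u$ span $U$, we have $\phi\in\M$. By \eqref{eq:null} and
\eqref{eq:correct}, $H(u-u_0,v)=0$. Lemma~\ref{lem:real} shows that $u$ is a
discrete solution for some skew-symmetric $S$. As $|u_0|=1$ and
$\|u\|_\infty\ge\Lambda\|w\|_\infty$, this contradicts \eqref{eq:stable}.

Hence some $q_\phi$ is positive definite. Since $q_1\ge0$ by \eqref{eq:alg}, we
may add a constant to make $\phi$ positive. This gives \eqref{eq:coer}.

\textbf{Step 3.} Conversely, assume \eqref{eq:conditions} and let
$F=\Delta t(f-Au)$. If $b\ge0$, then
\begin{equation}
  \label{eq:sign}
  \ip{F}{u}\le\gamma_n\|u\|_\infty,\qquad
  \ip{F}{\phi u}\le\|\phi\|_\infty\gamma_n\|u\|_\infty.
\end{equation}
If $A$ is skew-symmetric and $f=0$, then \eqref{eq:sign} holds with
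$\gamma_n=0$ for $b$ of any sign. Summing \eqref{eq:coer} over the components
and testing \eqref{eq:wg} with $\phi u$, we find
\[
  \alpha\|u\|_\infty^2\le H(u,\phi u)=H(1,\phi\,u_n\cdot u)+\ip{F}{\phi u}
  \le C_0(|u_n|+\gamma_n)\|u\|_\infty,
\]
with $C_0$ independent of $d$. Thus $\|u\|_\infty\le C_1(|u_n|+\gamma_n)$, where
we may take $C_1\ge2$. By \eqref{eq:energy}, \eqref{eq:alg}, and
\eqref{eq:sign},
\[
  |u_{n+1}|^2\le|u_n|^2+2C_1\gamma_n(|u_n|+\gamma_n)\le(|u_n|+C_1\gamma_n)^2.
\]
Taking square roots and summing over $n$ proves \eqref{eq:stable} and
\eqref{eq:forced}.
\end{proof}

\section{Proof of Lemma~\ref{lem:order}}
\label{ap:order}

\begin{proof}
\textbf{Step 1.} Let $y(s)$ be the exact solution on the reference slab with
$y(0)=u_n$. For small $\Delta t$, the contraction mapping theorem gives a unique
solution $u$ of \eqref{eq:step} near $u_n$. Set $G:=F-y'$. Then
\[
  u-y=\I G+Ey',\qquad u_{n+1}-y(1)=\ell(G)+\Big(\ell(y')-\int_0^1y'\ds\Big).
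\]
Since $y^{(j)}=O(\Delta t^j)$, condition \eqref{eq:C} gives
$Ey'=O(\Delta t^{r+1})$. Also $\|G\|_\infty\le C\Delta t\|u-y\|_\infty$. With
$L(s):=\Delta t\,\partial_yg(t_n+s\Delta t,y(s))$ we obtain
\[
  u-y=O(\Delta t^{r+1}),\qquad G=O(\Delta t^{r+2}),\qquad
  G=L(u-y)+O(\Delta t^{2r+3}).
\]

\textbf{Step 2.} Let the matrix function $\Phi$ solve $\Phi'=-\Phi L$,
$\Phi(1)=I$. Then $\Phi^{(j)}=O(\Delta t^j)$, and
\[
  \ell(\Phi G)=-\ell(\Phi'\I G)-\ell(\Phi'Ey')+O(\Delta t^{2r+3}).
\]
Applying \eqref{eq:D} to the Taylor polynomial of $\Phi$ of degree $r'$ gives
$\ell(\Phi'\I G)=\ell(G)-\ell(\Phi G)+O(\Delta t^{r+r'+3})$. Combining these
identities and expanding $\Phi'$ and $y'$, we get
\[
  \ell(G)=-\ell(\Phi'Ey')+O(\Delta t^{r+r'+3})
  =\sum_{i+j\le r+r'}O(\Delta t^{i+j+2})\,\ip{s^i}{Es^j}+O(\Delta t^{r+r'+3}).
\]

\textbf{Step 3.} If $j<r$, then $\ip{s^i}{Es^j}=0$ by \eqref{eq:C}. If $i<r'$,
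then \eqref{eq:D} gives
\[
  \ip{s^i}{Es^j}=\frac{\ell(s^j-s^{i+j+1})}{i+1}-\frac{\ell(s^{i+j+1})}{j+1},
\]
which vanishes when $\ell$ is exact on $\Pol_{i+j+1}$. By \eqref{eq:B}, all
terms with $i+j<r+r'$ vanish, and
$\ell(y')-\int_0^1y'\ds=O(\Delta t^{r+r'+2})$. This gives order $r+r'+1$. If
$b\equiv1$, only the term $(i,j)=(r',r)$ remains. When it vanishes, the order is
at least $r+r'+2$.

\textbf{Step 4.} Let $r'=r$ and $P\in\Pol_r$. By \eqref{eq:C} and \eqref{eq:B},
\[
  \D(P',P')=2\int_0^1P'(P-P(0))\ds-(P(1)-P(0))^2=0.
\]
Under \eqref{eq:alg} this implies $\D(P',G)=0$ for all $G\in X$, which is
\eqref{eq:D}.
\end{proof}

\end{document}
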